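\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}

\title{Funding Games: \\the Exact Price of Doing Without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Funding Game of Bar-Noy et al., a supplier allocates resources without
payments to agents who can understate their values but cannot overstate them.
Their mechanism has a Bayesian Price of Anarchy of 2 for identical items and
concave valuations. We determine the best worst-case guarantee that this kind
of verification allows. It is $1/\rho\approx 1.19$, where $\rho$ solves
\[
1-\rho=\max_{0<r<\rho}\ \frac{\rho r}{1-r}\Big(1-\frac r\rho\Big)^{1/r}.
\]
The upper bound holds for every finite allocation problem in which any agent
can be left out, including combinatorial auctions with arbitrary
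complementarities. Suppose that two or more risk-neutral agents draw their
valuations independently from finite sets of nonzero functions. Then a
randomized single-round mechanism, which does not know the distribution, has a
Bayesian Price of Anarchy of at most $1/\rho+\epsilon$. We do not restrict its
communication or running time.

The matching lower bound already holds for identical items and concave
valuations. It applies to the best equilibrium of any mechanism, with any
number of rounds. We also show that in the original game, with one request per
agent and complete information, a simple randomized rule lowers the Price of
Anarchy from 2 to at most $4/3$.
\end{abstract}

\section{Introduction}

A supplier who can charge for its resources can allocate them optimally, by
the VCG mechanism. A supplier who can neither charge nor check what it is told
may lose a factor of $n$ when giving a single item to one of $n$ agents.
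Bar-Noy, Gai, Johnson, Krishnamachari and Rabanca \cite{BarNoy} proposed a
model between these two. In their Funding Game no money changes hands, but
every value that an agent reports is a verifiable lower bound on its true
value.

For identical items and concave valuations they proved that a greedy mechanism
has a Bayesian Price of Anarchy (PoA) of 2. They also proved that $k$ rounds
give a PoA of $1+1/k$ if the agents have complete information and play each
round myopically. They asked whether the factor 2 can be improved, and what
can be done for non-concave and for combinatorial valuations.

Behind these questions lies a single one: how much welfare must be lost when
verified lower bounds take the place of money? We answer it exactly for
independent private valuations, with computation and communication
unrestricted. The worst-case loss is just under $16\%$. It does not grow with
the number of agents, the number of items, or the complexity of the valuations
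and constraints. Moreover, the Funding Game is itself the worst case.

\subsection{Motivation}

An applicant for funding usually has several projects, and can document each
of them as modestly as it likes. Suppose that a cheap project yields almost as
much as an expensive one. The supplier would like to fund the cheap project
and spend the remainder elsewhere. The applicant prefers the expensive one, so
it plays the cheap one down. Verification does not catch this, because nothing
has been exaggerated.

The supplier can respond by funding expensive proposals only with some
probability. This hurts the applicants who really have nothing cheaper. Since
a project can be played down by any amount, the supplier has to balance these
two losses along a continuum of possible reports. The constant $\rho$ is the
result of balancing them optimally.

\subsection{Related work}

We group earlier work by what the supplier can check and by how much the agents
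are asked to say.

\paragraph{No verification, full revelation.}
If payments are possible but count as a loss, a logarithmic fraction of the
optimal welfare is the best guarantee, even for one item \cite{HR08}; see
\cite{ESS24} for multi-parameter settings. Cole, Gkatzelis and Goel
\cite{CGG13} withhold resources in place of charging for them, as we do. With
ordinary payments, any allocation rule can be made Bayesian incentive
compatible by matching each agent's types to surrogate types
\cite{HL10,HKM11,BH11}. Section~\ref{sec:known} borrows this device. In those
papers the matching is supported by payments, and our main task is to support
it without them.

\paragraph{Partial verification, full revelation.}
Mechanisms with restricted lies go back to \cite{GL86,NR01}. Ceppi, Kash and
Frongillo \cite{CKF19} study which lies must be detected if verification is to
substitute for money. Closest to our setting, Fotakis, Krysta and Ventre
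\cite{FKV13} consider combinatorial auctions without money in which no bidder
can overstate the value of the bundle it receives. Their ratios include
$O(\sqrt m)$ for $m$ items and $k$ for $k$-minded bidders, and they prove a
lower bound of $1.09$ for truthfulness in expectation. They require dominant
strategies, so their upper bounds and ours are not directly comparable. In
other models the values are public and agents can hide options
\cite{DG10,FJ17,CKKM26}. For example, Feigenbaum and Johnson \cite{FJ17}
obtain a Bayesian PoA of 2 for a knapsack problem of this kind. Delegated
project choice \cite{AV10,GS23} concerns a single agent who can hide projects
whose payoffs are verified exactly. Our single-agent problem is similar, but
the values can also be shaded.

\paragraph{Partial verification, partial revelation.}
This is the setting of \cite{BarNoy}, in which an agent reveals one point of
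its valuation in each round. We return to it in Section~\ref{sec:one}.

\subsection{Contributions}

Our main technical result is an explicit rule for one agent who faces priced
options but pays nothing (Theorem~\ref{thm:agent}). The agent never gains by
understating. Yet the value it receives, less the price of what it receives,
is at least $\rho\cdot\text{value}-\text{price}$ for every option.

By linear programming duality, this rule handles all the allocation problems
that we consider. Given a finitely supported product prior and {\em any}
allocation rule, there is a Bayesian incentive compatible mechanism without
money in which {\em every agent} keeps a $\rho$ fraction of its expected value
(Theorem~\ref{thm:known}). If no valuation is identically zero, the method of
Abreu and Matsushima \cite{AM92} then removes both the other equilibria and
the need for the supplier to know the prior. This gives a Bayesian PoA of at
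most $1/\rho+\epsilon$ (Theorem~\ref{thm:poa}). We know of no earlier constant
guarantee for general combinatorial auctions in this model.

The constant is optimal for identical items and concave valuations, however
many rounds are used (Theorem~\ref{thm:lower}). In particular, the bound
$1+1/k$ of \cite{BarNoy} has no counterpart for farsighted agents with private
information.

The mechanisms above use long messages. For the original game, with one
request per agent, Theorem~\ref{thm:one} gives a PoA of at most $4/3$ under
complete information.

\section{Preliminaries}

An {\em allocation problem} has $n\ge2$ agents, a finite set $\mathcal B_i$ of
bundles for each agent $i$, including the empty bundle $\emptyset$, and a set
$\mathcal X\subseteq\mathcal B_1\times\dots\times\mathcal B_n$ of feasible
allocations. We assume that any agent can be left out: replacing a bundle by
$\emptyset$ preserves feasibility. Without loss of generality every bundle
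occurs in some feasible allocation.

Agent $i$ has a valuation $v_i:\mathcal B_i\to\mathbb R_{\ge0}$ with
$v_i(\emptyset)=0$, taken from a publicly known finite set $V_i$. Its payoff
is its expected value for the bundle it receives, and we extend $v_i$ linearly
to lotteries. The social welfare $sw$ is the sum of the payoffs, and
$OPT(\mathbf v)$ is its maximum over $\mathcal X$. In a {\em Funding Game}
there are $m$ identical items, $\mathcal B_i=\{0,\dots,m\}$, and the
valuations are nondecreasing and concave.

A {\em request} is a pair $(S,w)$ of a bundle and a number $w\ge0$. It is
{\em valid} if $w\le v_i(S)$. To {\em declare} a valuation $w_i$ is to submit
the request $(S,w_i(S))$ for every $S$. A declaration is therefore valid
exactly when $w_i\le v_i$ pointwise. A {\em mechanism} is a game, with one or
more rounds, in which agents send valid requests and unverifiable messages,
and whose outcome is a lottery over $\mathcal X$. There are no payments.
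Validity is the only way in which a valuation restricts an agent's actions.

The profile $\mathbf v$ is drawn from a product distribution
$D=D_1\times\dots\times D_n$, which the agents know. In a {\em Bayesian Nash
equilibrium} (BNE), no agent with a valuation in the support of $D_i$ can
increase its expected payoff by changing its strategy. Strategies may be
mixed. The {\em Bayesian Price of Anarchy} of a mechanism is
\[
BPoA=\sup_{D,\ \text{BNE }\sigma}\
\frac{\E_{\mathbf v\sim D}[OPT(\mathbf v)]}
     {\E_{\mathbf v\sim D}[sw(\mathbf v;\sigma)]}.
\]
We set $BPoA=\infty$ if some $D$ admits no equilibrium.

For $0<r<\alpha<1$ let
\[
H(\alpha,r)=\frac{\alpha r}{1-r}\Big(1-\frac r\alpha\Big)^{1/r}.
\]
This tends to 0 at both ends of the range of $r$, so it has a maximum in $r$.
The maximum is continuous and increasing in $\alpha$, and tends to 0 with
$\alpha$. Hence there is a unique $\rho\in(0,1)$ with
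\begin{equation}\label{eq:rho}
\max_{0<r<\rho}H(\rho,r)=1-\rho .
\end{equation}
Throughout, $\delta=1-\rho$. Section~\ref{sec:eval} shows that
$0.84\le\rho<0.841$.

\section{Single-round games}

\subsection{One agent facing prices}\label{sec:agent}

Let $\mathcal S$ be a finite set of options, with prices $p(s)>0$. A price
measures what an option costs the other agents, and is never charged. In this
subsection a valuation is any vector $v\in\mathbb R_{\ge0}^{\mathcal S}$. A
lottery is a vector $\ell\in\mathbb R_{\ge0}^{\mathcal S}$ of total mass at
most 1; with the remaining probability the agent gets nothing. We write
$v(\ell)$ and $p(\ell)$ for its expected value and expected price.

We define a lottery $\ell_v$ for each $v$. Let
$\mathcal S_v=\{s:v(s)>p(s)\}$. If this set is empty, put $\ell_v=0$.
Otherwise let $h=\max_{s\in\mathcal S_v}v(s)$, and for $b>0$ let
\[
\psi_v(b)=\max\Big\{0,\ \max_{s\in\mathcal S_v}\frac{v(s)-b}{p(s)}\Big\}.
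\]
This function is convex and piecewise linear, and it vanishes exactly on
$[h,\infty)$. For any continuous $\psi\ge0$ that vanishes for large arguments,
define
\begin{equation}\label{eq:def}
\begin{gathered}
\lambda(b)=\psi(b)+\int_b^\infty\frac{\psi(u)}{u}\,du,\\
c(b)=\delta b\,e^{\lambda(b)},\qquad F[\psi](b)=\rho b+c(b).
\end{gathered}
\end{equation}
Note that $F[\psi]$ is pointwise nondecreasing in $\psi$. The agent will
receive the payoff $\min_b F[\psi_v](b)$.

The formula has the following informal meaning. Imagine that the agent
acquires a free option of value $b$, and that $b$ rises to $h$. The supplier
must keep a net value of $\rho b$, and must raise the payoff fast enough for
each increase of $b$ to be revealed. Then $c(b)$ is the most that it can spend
at $b$ without owing the agent more than $h$ at the end.

On an interval where $\psi(b)=(A-b)/y$, differentiating (\ref{eq:def}) gives
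\begin{equation}\label{eq:piece}
\lambda'(b)=-\frac{A}{yb},\qquad
c'(b)=-\frac{c(b)}{b}\Big(\frac Ay-1\Big).
\end{equation}
On each linear piece of $\psi_v$ in $(0,h]$, the numbers $A$ and $y$ are the
value and the price of an option in $\mathcal S_v$, so $A>y$. It follows that
$F[\psi_v](b)\to\infty$ as $b\to0$. Also $F[\psi_v](b)=b$ for $b\ge h$. Thus
$F[\psi_v]$ has a minimizer $\beta\in(0,h]$, which we fix.

\begin{lemma}\label{lem:lottery}
There are a probability distribution $\pi$ on $\mathcal S_v$ and numbers
$x\ge p(\pi)$ and $q\in(0,1]$ such that, with $a=v(\pi)$,
\begin{equation}\label{eq:stop}
a=\beta+x\,\psi_v(\beta),\qquad qx=c(\beta),\qquad q(a-x)=\rho\beta .
\end{equation}
\end{lemma}
\begin{proof}
We first find $\pi$ and $x$ that satisfy the first equation and
\begin{equation}\label{eq:foc}
\rho=\frac{c(\beta)}\beta\Big(\frac ax-1\Big).
\end{equation}

Suppose that $\beta<h$. Take the options, possibly equal, that define $\psi_v$
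just to the left and just to the right of $\beta$. Both satisfy
$v(s)=\beta+p(s)\psi_v(\beta)$, and so does every mixture of them. The left
derivative of $F[\psi_v]$ at $\beta$ is at most 0 and the right derivative is
at least 0. By (\ref{eq:piece}) and the intermediate value theorem, some
mixture $\pi$ satisfies (\ref{eq:foc}) with $x=p(\pi)$.

Suppose that $\beta=h$. The option that defines $\psi_v$ just to the left of
$h$ has value $h$ and some price $y$. The left derivative
$\rho-\delta(h/y-1)$ is at most 0, so $y\le\delta h$. Let $\pi$ be this
option and let $x=\delta h$. The first equation and (\ref{eq:foc}) hold.

In both cases $q=c(\beta)/x>0$ gives (\ref{eq:stop}). Substituting the first
equation of (\ref{eq:stop}) in the third yields
\[
q=\rho+\delta\,(1-\psi_v(\beta))\,e^{\lambda(\beta)} .
\]
The function $(1-\psi_v)e^\lambda$ equals 1 at $h$. On a piece with parameters
$A,y$ its derivative is $e^{\lambda}\psi_v\cdot(A-y)/(yb)\ge0$. It is
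therefore at most 1 at $\beta$, and $q\le1$. \qed
\end{proof}

We set $\ell_v=q\pi$. By (\ref{eq:stop}),
\begin{equation}\label{eq:payoff}
v(\ell_v)=qa=\min_{b>0}F[\psi_v](b),\qquad
v(\ell_v)-p(\ell_v)\ge\rho\beta .
\end{equation}
We will use one more observation. Let $v'\ge v$. Then $\pi$ is supported on
$\mathcal S_v\subseteq\mathcal S_{v'}$, and averaging the inequalities
$v'(s)-u\le p(s)\psi_{v'}(u)$ over $\pi$ gives
\begin{equation}\label{eq:line}
\psi_{v'}(u)\ge\frac{(v'(\pi)-u)_+}{x}\qquad\text{for all }u>0.
\end{equation}

\begin{lemma}\label{lem:net}
For every option $s$ we have $v(\ell_v)-p(\ell_v)\ge\rho\,v(s)-p(s)$.
\end{lemma}
\begin{proof}
The left side is nonnegative, which settles $s\notin\mathcal S_v$. For
$s\in\mathcal S_v$ it suffices, by (\ref{eq:payoff}), to prove
$\psi_v(\beta)\le1/\rho$.

Suppose not, and let $r=x/a$. Since $\psi_v(\beta)=(a-\beta)/x$, we have
$0<\beta/a<1-r/\rho$. In particular $r<\rho$. By (\ref{eq:line}),
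\[
\lambda(\beta)\ge\frac{a-\beta}{x}+\int_\beta^a\frac{a-u}{xu}\,du
=\frac1r\ln\frac a\beta .
\]
Equation (\ref{eq:foc}) says that $\delta e^{\lambda(\beta)}=\rho r/(1-r)$.
Hence
\[
\delta\le\frac{\rho r}{1-r}\Big(\frac\beta a\Big)^{1/r}<H(\rho,r),
\]
which contradicts (\ref{eq:rho}). \qed
\end{proof}

The truthful payoff in (\ref{eq:payoff}) is monotone in $v$. This alone does
not give truthfulness, because an agent who understates enjoys its lottery at
the true values and not at the declared ones.

\begin{lemma}\label{lem:ic}
If $w\le v$, then $v(\ell_w)\le v(\ell_v)$.
\end{lemma}
\begin{proof}
We may assume that $\mathcal S_w\ne\emptyset$. In this proof
$h,c,\beta,\pi,a,x,q$ all refer to $w$. Let $t=v(\pi)\ge a$. By
(\ref{eq:payoff}) we must show that $F[\psi_v](b)\ge qt$ for all $b>0$.

\medskip\noindent{\bf A potential function.}
Let $T(\theta)=\theta+x\,\psi_w(\theta)$. This function is convex, and by
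(\ref{eq:stop}) and (\ref{eq:line}) it takes its minimum value $a$ at $\beta$.
So on $[\beta,h]$ it is nondecreasing, from $T(\beta)=a>x$ to $T(h)=h$. On
this interval define
\[
G(\theta)=x\ln\frac{c(\theta)}{qx}
+\big(T(\theta)-x\big)\ln\frac{\rho\theta}{q\,(T(\theta)-x)} .
\]
We claim that $G\ge0$. By (\ref{eq:stop}), $G(\beta)=0$. Away from the
breakpoints of $\psi_w$, the definition (\ref{eq:def}) gives
\[
x\,(\ln c)'=\frac x\theta+x\psi_w'-\frac{x\psi_w}{\theta}
=T'-\frac{T-x}{\theta},
\]
and therefore
\[
G'(\theta)=T'(\theta)\,\ln\frac{\rho\theta}{q\,(T(\theta)-x)} .
\]
On a piece where $\psi_w(\theta)=(A-\theta)/y$, we have
\[
\frac{T(\theta)-x}{\theta}=1-\frac xy+\frac{x\,(A-y)}{y\,\theta},
\]
which decreases because $A>y$. So the logarithm in $G'$ starts from 0 at
$\beta$ and increases. Since $T'\ge0$, the claim follows.

\medskip\noindent{\bf A family of comparison functions.}
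For $\theta\in[\beta,h]$ define the continuous function
\[
\psi^\theta(u)=
\begin{cases}
(T(\theta)-u)/x & \text{if } u\le\theta,\\
\psi_w(u) & \text{if } u\ge\theta .
\end{cases}
\]
We claim that
\begin{equation}\label{eq:compare}
F[\psi^\theta](b)\ge q\,T(\theta)\qquad\text{for all }b>0 .
\end{equation}
First let $b\le\theta$. Write $T=T(\theta)$, and let $c^\theta$ be the
function $c$ associated with $\psi^\theta$. By (\ref{eq:piece}), the quantity
$x\ln c^\theta(b)+(T-x)\ln b$ is constant on $(0,\theta]$. Also
$c^\theta(\theta)=c(\theta)$. The weighted inequality of arithmetic and
geometric means gives
\[
\frac{F[\psi^\theta](b)}{qT}
=\frac xT\cdot\frac{c^\theta(b)}{qx}
+\frac{T-x}{T}\cdot\frac{\rho b}{q(T-x)}
\ \ge\ e^{G(\theta)/T}\ \ge\ 1 .
\]
Next let $\theta\le b\le h$. The case just proved, with $b$ in place of
$\theta$, gives $F[\psi^\theta](b)=F[\psi^b](b)\ge qT(b)\ge qT(\theta)$.
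Finally, for $b\ge h$ we have $F[\psi^\theta](b)=b\ge h\ge qT(\theta)$. This
proves (\ref{eq:compare}).

\medskip\noindent{\bf Comparing with $v$.}
We have $\psi_v\ge\psi_w$, and $\psi_v(u)\ge(t-u)_+/x$ by (\ref{eq:line}). If
$t\le h$, choose $\theta\in[\beta,h]$ with $T(\theta)=t$. Then
$\psi_v\ge\psi^\theta$, so $F[\psi_v]\ge qt$ by (\ref{eq:compare}).

If $t>h$, let $\kappa=t/h>1$. Then
$\psi_v(\kappa u)\ge\kappa(h-u)_+/x\ge\psi^h(u)$ for all $u$. A change of
variable in (\ref{eq:def}) gives
\[
F[\psi_v](\kappa b)\ge\kappa\,F[\psi^h](b)\ge\kappa qh=qt
\]
for all $b>0$. \qed
\end{proof}

Together the three lemmas prove the following.

\begin{theorem}\label{thm:agent}
For every finite set of options with positive prices, there is a map
$v\mapsto\ell_v$ from nonnegative valuations to lotteries such that
$v(\ell_w)\le v(\ell_v)$ whenever $w\le v$, and
$v(\ell_v)-p(\ell_v)\ge\rho\,v(s)-p(s)$ for every $v$ and every option $s$.
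\end{theorem}

\subsection{Arbitrary allocation problems with a known prior}\label{sec:known}

An {\em allocation rule} maps each valuation profile to a lottery over
$\mathcal X$. Following \cite{HKM11,BH11}, the options that we offer an agent
are the valuations as which it may be presented to such a rule.

\begin{theorem}\label{thm:known}
Fix an allocation problem, a product prior $D$ on the finite sets $V_i$, and
an allocation rule $\mathcal A$. There is a mechanism $M_D$ in which each
agent declares one valuation, such that declaring the truth is a BNE. In this
equilibrium each agent $i$ has expected payoff at least
$\rho\cdot\E_{\mathbf v\sim D}[v_i(\mathcal A_i(\mathbf v))]$.
\end{theorem}
\begin{proof}
Fix an agent $i$, and let $s,t,t'$ range over the support of $D_i$. Let
$\mu_s$ be the distribution of $i$'s bundle under
$\mathcal A(s,\mathbf v_{-i})$, where $\mathbf v_{-i}\sim D_{-i}$. Let $P$ be
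the polytope of matrices $\ell(t,s)\ge0$ with $\sum_s\ell(t,s)\le1$ and
\begin{equation}\label{eq:bic}
\sum_s\ell(t',s)\,t(\mu_s)\le\sum_s\ell(t,s)\,t(\mu_s)
\qquad\text{whenever }t'\le t .
\end{equation}
Consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize }\ &\sum_{t,s}D_i(t)\,\ell(t,s)\,t(\mu_s)
\quad\text{over }\ell\in P\\
\text{subject to }\ &\sum_tD_i(t)\,\ell(t,s)\le D_i(s)\quad\text{for all }s.
\end{aligned}
\end{equation}
It is bounded, and $\ell=0$ is feasible. By duality there are multipliers
$p(s)\ge0$ for which its value equals
\begin{equation}\label{eq:lagr}
\max_{\ell\in P}\ \sum_tD_i(t)\sum_s\ell(t,s)\big(t(\mu_s)-p(s)\big)
+\sum_sD_i(s)\,p(s).
\end{equation}

For $\eta>0$, apply Theorem~\ref{thm:agent} with the prices $p(s)+\eta$, and
give type $t$ the lottery assigned to the vector $(t(\mu_s))_s$. If $t'\le t$,
then their vectors are ordered in the same way, so the resulting matrix lies
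in $P$. Comparing type $t$ with the option $s=t$, its inner sum in
(\ref{eq:lagr}) is at least $\rho\,t(\mu_t)-p(t)-\eta$. The multipliers
cancel. Letting $\eta\to0$, the value of (\ref{eq:lp}) is at least
\[
\rho\sum_tD_i(t)\,t(\mu_t)=\rho\cdot\E[v_i(\mathcal A_i(\mathbf v))].
\]

Let $\ell_i$ be the lexicographically first optimal solution for agent $i$.
The mechanism treats the agents independently. If agent $i$ declares $t$, then
with probability $\ell_i(t,s)$ it is {\em active} and has surrogate $s$. With
the remaining probability it is inactive, and its surrogate is drawn in
proportion to the slacks $D_i(s)-\sum_{t'}D_i(t')\ell_i(t',s)$. An agent whose
declaration is outside the support is inactive, with a surrogate drawn from
$D_i$. The mechanism runs $\mathcal A$ on the surrogates and leaves out the
inactive agents.

The slacks sum to the probability that a truthful agent is inactive. Hence the
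surrogate of a truthful agent $j$ has distribution $D_j$. If all the others
are truthful, an active agent $i$ with surrogate $s$ therefore receives the
lottery $\mu_s$. By (\ref{eq:bic}) the truth is a best response, and its
expected payoff is the value of (\ref{eq:lp}). \qed
\end{proof}

Once the numbers $t(\mu_s)$ and the order on $V_i$ are known, (\ref{eq:lp})
has size polynomial in $|V_i|$. Since the guarantee holds agent by agent,
$\mathcal A$ may be chosen for fairness as well as for welfare.

\subsection{Unknown priors and all equilibria}\label{sec:all}

We now let the agents tell the supplier the prior. The construction adapts the
method of Abreu and Matsushima \cite{AM92}. A small prize elicits the truth
once. The agents then repeat it many times, and the first to depart from it is
penalized.

\begin{theorem}\label{thm:poa}
Consider any allocation problem with finite sets $V_i$ in which no valuation
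is identically zero. For every $\epsilon\in(0,1)$ there is a single-round
mechanism, independent of the product prior $D$, with
$BPoA\le\frac{1}{(1-\epsilon)\rho}$.
\end{theorem}
\begin{proof}
For each product prior $E$, let $M_E$ be the mechanism of
Theorem~\ref{thm:known} for a fixed welfare-maximizing rule. Let
$L=\max_i|\mathcal B_i|$ and $\zeta=1/(3\max_i|V_i|)$, and choose an integer
$K\ge8nL/(\epsilon\zeta)$. Rank each $V_i$ from 1 to $|V_i|$ consistently with
the pointwise order. Agents are indexed modulo $n$.

\medskip\noindent{\bf The mechanism.}
The message of agent $i$ consists of
\begin{itemize}
\item a valid declaration $w_i\in V_i$;
\item a distribution $f_i$ on $V_{i+1}$ and a distribution $g_i$ on $V_i$;
\item for each {\em slot} $k=1,\dots,K$, a valid declaration $w_i^k\in V_i$
and a product prior $E_i^k$.
\end{itemize}
Let $R_i$ be the product prior whose $i$th marginal is $f_{i-1}$ and whose
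$j$th marginal is $g_j$ for $j\ne i$. It does not depend on the message of
$i$. In computing the score of $i$, we say that agent $j$ {\em errs} in slot
$k$ if $(w_j^k,E_j^k)\ne(w_j,R_i)$. The score of $i$ is
$\frac14(s_1+s_2+s_3+\zeta s_4+\zeta s_5)\in[0,1]$, where
\begin{itemize}
\item $s_1$ is the rank of $w_i$ divided by $|V_i|$;
\item $s_2=1-\frac12\|f_i-\mathbf 1_{w_{i+1}}\|_2^2$ is the quadratic score
\cite{Brier} of the forecast $f_i$;
\item $s_3=1$ if $g_i=f_{i-1}$, and $s_3=0$ otherwise;
\item $s_4=0$ if $i$ errs in the first slot in which anyone errs, and $s_4=1$
otherwise;
\item $s_5$ is the fraction of slots in which $i$ does not err.
\end{itemize}

With probability $1-\epsilon$ the supplier picks a uniformly random slot $k$.
If all the $E_i^k$ equal one prior $E$, it runs $M_E$ on
$(w_1^k,\dots,w_n^k)$. Otherwise it allocates nothing. With probability
$\epsilon$ it instead picks a uniformly random agent $i$ and, with probability
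equal to the score of $i$, gives it a uniformly random bundle. This prize has
a value $z_i>0$, and no bundle is worth more than $Lz_i$ to $i$.

\medskip\noindent{\bf The equilibria.}
Fix $D$. Call a message honest if $w_i=v_i$, $f_i=D_{i+1}$, $g_i=D_i$, and
every slot contains $(v_i,D)$. Against honest opponents, the honest message
maximizes the expectation of each term of the score. By
Theorem~\ref{thm:known} it also maximizes the payoff from each slot. So
honesty is a BNE, and its welfare is at least $(1-\epsilon)\rho\,\E[OPT]$. It
remains to show that in every BNE the messages are honest almost surely.

Replacing a valid $w_i\ne v_i$ by $v_i$ raises $s_1$ by at least $3\zeta$,
lowers $\zeta s_4+\zeta s_5$ by at most $2\zeta$, and has no other effect on
the payoff of $i$. Thus $w_i=v_i$ for all $i$. The forecast $f_i$ affects the
payoff of $i$ only through $s_2$, whose expectation now has the unique
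maximizer $D_{i+1}$. Similarly $g_i$ affects it only through $s_3$, so
$g_i=D_i$. Hence $R_i=D$ for all $i$.

Assume by induction that almost surely nobody errs before slot $k$. Consider a
message of $i$ with $w_i=v_i$ that first errs in slot $k$, and correct this
slot to $(v_i,D)$. Let $\xi$ be the probability that another agent errs in
slot $k$. The term $s_4$ was 0 and is now 1 with probability at least $\xi$.
The term $s_5$ rises by $1/K$. So the expected value of the prize rises by
strictly more than $\epsilon\zeta z_i\xi/(4n)$.

If the other agents' entries in slot $k$ were replaced by honest ones, the
correction would not lower the expected payoff of $i$ from this slot. Their
actual entries differ from the honest ones with probability $\xi$, and the
slot is used with probability at most $1/K$. So the correction loses at most
$2\xi Lz_i/K\le\epsilon\zeta z_i\xi/(4n)$. It is therefore strictly
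profitable, and almost surely nobody errs in slot $k$. \qed
\end{proof}

\subsection{One request per agent}\label{sec:one}

We return to the original Funding Game, in which agent $i$ submits a single
request $(x_i,w_i)$. The following {\em overbooking} rule orders requests by
value per item, like the greedy rule of \cite{BarNoy}. It accepts more of
them, and shares the items among the accepted ones in proportion to their
values.

At a price $p>0$, call a request {\em strong} if $w_i>px_i$ and
{\em marginal} if $w_i=px_i$. A request of either kind is entitled to
$w_i/(4p)$ items. If all $w_i$ are zero, nothing is allocated. Otherwise the
supplier takes the largest $p$ at which the entitlements total at least $m$.
At this price the strong entitlements total at most $m$. They are served in
full, and the remaining items go to the marginal requests in order of index.

The resulting amounts $y_i$ may be fractional. To round them, lay out
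consecutive intervals of lengths $y_i$ in $[0,m)$, and give agent $i$ one item
for each point of a uniformly shifted copy of $\mathbb Z$ in its interval. Its
payoff is then $v_i(y_i)$, where we interpolate $v_i$ linearly between
integers and keep it constant beyond $m$.

The analysis uses an elementary inequality, akin to the one behind the bound
$4/3$ for selfish routing \cite{RT02}.

\begin{lemma}\label{lem:pigou}
Let $f:[0,\infty)\to[0,1]$ be concave and nondecreasing, with $f(0)=0$ and
$f(1)=1$. Then $f(\frac14)-\frac14\ge\frac34f(u)-u$ for all $u\ge0$.
\end{lemma}
\begin{proof}
Let $b+su$ be a supporting line of $f$ at $\frac14$. Then $0\le b\le1$,
$s\ge0$ and $b+s\ge1$, and the left side equals $b+(s-1)/4$. If $s\le4/3$, the
right side is at most $\frac34b\le b+(s-1)/4$. If $s>4/3$, then
$f(u)\le\min\{1,b+su\}$ bounds the right side by $\frac34-(1-b)/s$. This
suffices because $s/4+1/s\ge1$ and $b\ge b/s$. \qed
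\end{proof}

\begin{theorem}\label{thm:one}
In a Funding Game with complete information, every pure or mixed Nash
equilibrium of the overbooking rule has expected welfare at least
$\frac34OPT$.
\end{theorem}
\begin{proof}
Assume $OPT>0$. Let $e_i(p)$ be the largest entitlement of a valid request of
$i$ at price $p$. Let $e_i^+(p)$ be the largest entitlement of a valid strong
request, or 0 if there is none. Let $p$ be the largest price with
$\sum_ie_i(p)\ge m$, and write $e_i,e_i^+$ for the values at this price. Then
$\sum_ie_i^+\le m$. Define $y^*$ by starting from $y_i^*=e_i^+$ and raising
the coordinates to $e_i$, in order of index, until they sum to $m$.

Each agent $i$ can secure the amount $y_i^*$, whatever the others do. We may
assume $y_i^*>0$. If $y_i^*=e_i^+$, the agent submits a request attaining
$e_i^+$, and otherwise one attaining $e_i$. The supplier's price is at most
$p$. If it is smaller than $p$, or if $y_i^*=e_i^+$, the request is strong and
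receives at least $y_i^*$. In the remaining case the request is marginal and
receives at least
\[
\min\Big\{e_i,\ m-\sum_{j<i}e_j-\sum_{j>i}e_j^+\Big\}\ge y_i^* .
\]
So every equilibrium has welfare at least $\sum_iv_i(y_i^*)$.

We claim that for $y\in\{e_i^+,e_i\}$ and all $x\in\{0,\dots,m\}$,
\begin{equation}\label{eq:pigou}
v_i(y)-py\ge\tfrac34v_i(x)-px .
\end{equation}
Let $w=4py$. If $w>0$, some valid request $(x',w)$ has $x'\le w/p$. We can
therefore apply Lemma~\ref{lem:pigou} to $f(u)=\min\{v_i(uw/p)/w,\,1\}$, which
gives
\[
v_i(y)-py\ge\tfrac34\min\{v_i(x),w\}-px .
\]
This also holds when $w=0$. It proves (\ref{eq:pigou}) if $v_i(x)\le w$, and
with $x=0$ it shows that the left side of (\ref{eq:pigou}) is nonnegative. If
$v_i(x)>w$, then $v_i(x)\le px$ by the maximality of $w$, so the right side of
(\ref{eq:pigou}) is at most 0. This proves the claim.

By concavity (\ref{eq:pigou}) also holds for $y=y_i^*$. Sum it over $i$, with
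$x$ equal to the optimal allocation of agent $i$. Since $\sum_iy_i^*=m$, we
get $\sum_iv_i(y_i^*)\ge\frac34OPT$. \qed
\end{proof}

\section{Multiple-round games}

We now show that no mechanism improves on $\rho$, however many rounds it uses.
The only property of a mechanism that we need is that an agent can copy the
whole strategy of a pointwise smaller valuation.

For an integer $d\ge1$ and $b\in[0,1)$, let {\em type $b$} be the valuation
\[
v^b(0)=0,\qquad v^b(x)=b+(1-b)\min\{x/d,\,1\}\quad\text{for }x\ge1 .
\]
It is nondecreasing and concave in $x$, and pointwise nondecreasing in $b$.

Suppose that the agents draw their types from the same finite distribution.
Fix a mechanism and a BNE. For a type $b$ in the support, let $X$ be the
number of items received by a uniformly random agent, conditional on its type
being $b$. Define
\[
U(b)=\E[v^b(X)],\qquad y(b)=\E[\min\{X/d,1\}],\qquad z(b)=\Pr[X\ge1]-y(b).
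\]

\begin{lemma}\label{lem:imitate}
We have $z(b)\ge0$, $U(b)=y(b)+b\,z(b)$ and $U(b)+(1-b)z(b)\le1$. For types
$b<b'$ in the support, $U(b')\ge U(b)+(b'-b)z(b)$.
\end{lemma}
\begin{proof}
The first two statements follow from the definitions. The third says that
$\Pr[X\ge1]\le1$. For the last, an agent of type $b'$ may follow its
equilibrium strategy for type $b$. By independence it then receives the same
distribution over allocations as type $b$. On average over the agents, this is
worth $y(b)+b'z(b)$ to it. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there is a Funding Game, with nonzero valuations drawn
independently from one finite distribution, in which every BNE of every
mechanism has expected welfare at most $(\rho+\epsilon)\,\E[OPT]$. The
mechanism may be randomized, may use any number of rounds, and may depend on
the distribution.
\end{theorem}
\begin{proof}
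{\bf The instance.}
Let $r$ attain the maximum in (\ref{eq:rho}), and let $\gamma=(1-r)/r$ and
$b_0=1-r/\rho$. For a large integer $N$, define $\eta>0$ by
$b_0(1+\eta)^N=1$. We may assume $\gamma\eta<1$. Put
\[
b_j=b_0(1+\eta)^j\quad(0\le j\le N),\qquad
A_j=(1-\gamma\eta)^{N-1-j}\quad(-1\le j<N).
\]
Give type $0$ the weight $\omega_*=A_{-1}/\gamma$, and give type $b_j$ the
weight $\omega_j=\eta A_j$ for $0\le j<N$. Let $W$ be the total weight. Each
of $n$ agents draws its type with probability proportional to these weights.
There are $m=\lceil nd\,\omega_*/W\rceil+n$ items.

\medskip\noindent{\bf Welfare in equilibrium.}
Write $U_j,y_j,z_j$ for the quantities of type $b_j$, and $U_*,y_*$ for those
of type 0. Set $U_N=1$. By Lemma~\ref{lem:imitate},
\[
y_*=U_*\le U_0,\qquad \eta b_jz_j\le U_{j+1}-U_j\quad(0\le j<N).
\]
Also $U_j-ry_j=(1-r)U_j+rb_jz_j$ and $(1-r)\omega_j=r(A_j-A_{j-1})$. Therefore
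\begin{align*}
\sum_{j=0}^{N-1}\omega_j(U_j-ry_j)
&\le r\sum_{j=0}^{N-1}\Big((A_j-A_{j-1})U_j+A_j(U_{j+1}-U_j)\Big)\\
&=r\,(1-A_{-1}U_0).
\end{align*}
For type 0 we have $\omega_*(U_*-ry_*)=rA_{-1}U_*\le rA_{-1}U_0$. Adding the
two bounds, the average of $U-ry$ over the type distribution is at most $r/W$.
By feasibility, the average of $y$ is at most $m/(nd)\le\omega_*/W+2/d$. Hence
\begin{equation}\label{eq:upper}
\frac{\E[sw]}n\le\frac{r\,(1+\omega_*)}{W}+\frac2d .
\end{equation}

\medskip\noindent{\bf The optimum.}
Give one item to every agent. Then give $d$ further items to as many agents of
type 0 as possible. There are enough items for $\lfloor n\omega_*/W\rfloor$ of
them, and their number is binomial with mean $n\omega_*/W$. Thus
\begin{equation}\label{eq:opt}
\frac{\E[OPT]}n\ge\frac{\omega_*+\sum_j\omega_jb_j}{W}-\frac{2}{\sqrt n}.
\end{equation}

\medskip\noindent{\bf The limit.}
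As $N\to\infty$, we have $A_j-b_j^\gamma\to0$ uniformly in $0\le j<N$. Since
$\gamma+1=1/r$, it follows that $\omega_*\to\omega:=b_0^\gamma/\gamma$ and
\[
\sum_j\omega_jb_j=\sum_jA_j(b_{j+1}-b_j)\ \longrightarrow\
\int_{b_0}^1b^\gamma\,db=r\,(1-b_0^{1/r}).
\]
The choice of $r$ says that $\rho r\,b_0^{1/r}=\delta(1-r)$. Consequently
$(\rho-r)\omega=\rho b_0\omega=\delta$, and
\[
\rho\big(\omega+r(1-b_0^{1/r})\big)-r(1+\omega)
=\delta+\rho r-\delta(1-r)-r=0 .
\]
So the ratio of the right sides of (\ref{eq:upper}) and (\ref{eq:opt}) is at
most $\rho+\epsilon$ if we take first $N$, and then $n$ and $d$, sufficiently
large. \qed
\end{proof}

Theorems~\ref{thm:poa} and~\ref{thm:lower} together determine the optimal
guarantee.

\begin{corollary}
Over all allocation problems with finite sets of nonzero valuations and
independent priors,
\[
\sup_{\text{\rm problems}}\ \inf_{\text{\rm mechanisms}}\ BPoA=\frac1\rho .
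\]
The value is unchanged if the problems are restricted to Funding Games, or the
mechanisms to a single round.
\end{corollary}

\section{Evaluating the PoA}\label{sec:eval}

Solving (\ref{eq:rho}) numerically gives $\rho\approx0.8406$, with the maximum
near $r=0.64$. The following bounds can be checked by hand.

\begin{lemma}
$0.84\le\rho<0.841$, and hence $1.189<1/\rho<1.191$.
\end{lemma}
\begin{proof}
The inequality $H(\alpha,r)\le1-\alpha$ is equivalent to $f_\alpha(r)\le0$,
where
\[
f_\alpha(r)=r\ln\frac{\alpha r}{(1-\alpha)(1-r)}+\ln\Big(1-\frac r\alpha\Big).
\]
Since $f_{0.841}(0.64)>0.002$, we have $\rho<0.841$.

Now let $\alpha=0.84$ and $f=f_\alpha$. The second derivative
\[
f''(r)=\frac1{r(1-r)^2}-\frac1{(\alpha-r)^2}
\]
has the sign of the decreasing function $(\alpha-r)/(1-r)-\sqrt r$. So $f$ is
convex up to some $r_1<0.64$ and concave afterwards. We have
\begin{align*}
f(0.64)&=0.64\ln\tfrac{28}3+\ln\tfrac5{21}<-0.005,\\
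f'(0.64)&=\ln\tfrac{28}3+\tfrac{25}9-5\in(0,\,0.012).
\end{align*}
The tangent at $0.64$ shows that $f<0$ on $[r_1,\alpha)$. Since $f(r)\to0$ as
$r\to0$, convexity gives $f\le0$ on $(0,r_1]$. Thus $\rho\ge0.84$. \qed
\end{proof}

\section{Discussion}

With independent valuations, and when agents can be left out, verified lower
bounds recover a fraction $\rho\approx0.84$ of the welfare that money could
achieve. No larger fraction can be guaranteed, and the worst case needs only
identical items and concave valuations.

Three questions remain. First, our optimal mechanisms ask for entire
valuations, and the one in Theorem~\ref{thm:poa} also asks the agents to
report the prior exactly. They establish what the incentives allow, but they
are not efficient protocols. We do not know the best Bayesian PoA with one
request per agent, since Theorem~\ref{thm:one} covers only complete
information. Second, Theorem~\ref{thm:known} uses independence, and we do not
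know whether $\rho$ is attainable for correlated valuations or in dominant
strategies. Third, our lower bound uses many agents, and the exact constant
for a fixed number of agents may be better.

\end{document}
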